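\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}

\title{A Short Proof of the Causal Distortion-Rate Theorem\\
for Event-Triggered Coding of the Wiener Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder watches a standard Wiener process and, at stopping times of its
choice, sends nonempty binary codewords over a noiseless channel without delay.
It may spend $R$ bits per second on average. A decoder tracks the process in
real time from the codewords, their arrival times, and the silence between
them. Guo and Kostina showed that the least long-term mean-square error is
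$\frac{1}{6R}$, and that it is attained by sending the sign of the innovation
whenever its magnitude reaches $1/\sqrt R$. Their converse rests on a
majorization theorem, which deals with the information carried by silence, and
on the solution of an optimal stopping problem. We give a short, self-contained
proof that uses neither. We bound the squared error from below by a periodic
function and apply the strong Markov property at the two ends of each sampling
interval. The proof needs no regularity of the stopping times, and it shows
that on every finite horizon $T$ the least mean-square error lies between
$\frac{1}{6(R+1/T)}$ and $\frac{1}{6R}$.
\end{abstract}

\begin{IEEEkeywords}
Zero-delay source coding, event-triggered sampling, remote estimation.
\end{IEEEkeywords}

\section{Introduction}

\subsection{System Model}
We study the system of Guo and Kostina \cite{GK}, shown in Fig.~\ref{fig}. The
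source is a standard Wiener process $\{W_t\}_{t=0}^T$ with $W_0=0$. The encoder
causally selects a random number $N$ of time stamps
$0\le\tau_1\le\dots\le\tau_N\le T$, and at time $\tau_i$ it sends a codeword
$U_i$ of $\ell_i\ge1$ bits. Each codeword arrives at once and intact, so the
decoder also learns its time stamp. The decoder outputs a real-time estimate
$\hat W_t$.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=latex,box/.style={draw,minimum height=2.2em}]
\node[box] (e) at (0,0) {encoder};
\node[box] (d) at (4,0) {decoder};
\draw[->] (-2,0) -- node[above]{$W_t$} (e);
\draw[->] (e) -- node[above]{$U_i$ at time $\tau_i$} (d);
\draw[->] (d) -- node[above]{$\hat W_t$} (6,0);
\end{tikzpicture}
\caption{Real-time tracking over a noiseless link.}\label{fig}
\end{figure}

The rate and the mean-square error (MSE) are constrained by
\begin{align}
\frac1T\,\E\Bigl[\sum_{i=1}^N\ell_i\Bigr]&\le R,\label{rate}\\
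\frac1T\,\E\Bigl[\int_0^T(W_t-\hat W_t)^2\,dt\Bigr]&\le d.\label{mse}
\end{align}
The problem is to find the least $d$ compatible with a given $R>0$ as
$T\to\infty$, and a code that attains it.

\subsection{Literature Review}
One line of work takes the decoder to hold the latest sample. \AA str\"om and
Bernhardsson \cite{AB} computed the performance of symmetric threshold sampling
and found it better than that of uniform sampling. Rabi et al.\ \cite{RMB} used
optimal stopping to find the best sampler on a finite horizon. Nar and
Ba\c{s}ar \cite{NB} showed that a constant threshold is best on the infinite
horizon, and Sun et al.\ \cite{SPU} treated a channel with random delay. For
this decoder the constant $\frac16$ comes from the identity
$\E[\int_0^\tau W_t^2\,dt]=\frac16\E[W_\tau^4]$, valid for stopping times with
$\E[\tau^2]<\infty$; see \cite{RMB}, \cite{SPU}.

A decoder can do better than hold the latest sample, because the absence of a
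new codeword is itself informative. Luo et al.\ \cite{LEP} exhibit a sampler of
the Wiener process for which using silence lowers the MSE by about $82\%$
asymptotically. A converse must therefore cover samplers and decoders jointly,
and the usual tool for this is majorization. Hajek et al.\ \cite{HMY} combined
it with Riesz's rearrangement inequality for random walks, and Lipsa and
Martins \cite{LM} applied it to discrete-time Gauss-Markov sources. Guo and
Kostina \cite{GK2} carried it to a class of continuous-time Markov processes by
real induction, under moment, Markov and density assumptions on the sampling
policy.

The theorem proved here is the main result of Guo and Kostina
\cite[Thm.~1]{GK}. Their proof bounds the number of samples by the number of
bits, discards the information in silence by \cite[Cor.~1.1]{GK2}, and then
quotes the optimal sampler from \cite{NB}.

\subsection{Contribution}
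We keep the first of these three steps and replace the other two by one
inequality: whatever the messages contain, the expected integrated squared
error is at least $T^2/(6(1+\E[N]))$. To prove it, we measure the error on a
circle instead of on the line. The expected error of a freely running Wiener
process then has both a best and a worst starting point. These bound the
effects of the beginning and the end of a sampling interval, whatever the
decoder does in between. Thus we never need the conditional law of the source
given silence, or any structural property of good samplers.

The coding scheme and the value $\frac1{6R}$ are due to \cite{GK}, and our
analysis of the scheme is a finite-horizon form of the fourth-moment identity
above. The converse uses two classical devices: the first-passage
(Dynkin--Hunt) decomposition of a killed process, and the method of images. To
our knowledge, applying them to a periodic lower bound on the distortion is
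new. We do not treat the results of \cite{GK} on deterministic sampling, delay
and control, or the more general sources of \cite{GK2}.

\subsection{Paper organization}
Section~\ref{defs} defines codes and the distortion-rate function.
Section~\ref{results} states the results, and Section~\ref{proofs} proves them.
The only lemma is proved in the Appendix.

\subsection{Notations}
We write $x^i=(x_1,\dots,x_i)$ and $\E[Z;A]=\E[Z1_A]$. The process $W$ is a
Wiener process with respect to a filtration $\{\F_t\}_{t\ge0}$, which may
include independent randomness used by the code. From stochastic calculus we
use only It\^o's formula, optional stopping, and the strong Markov property
(e.g.\ \cite{KS}). The last says that for a stopping time $\sigma$, on
$\{\sigma<\infty\}$, the process $\{W_{\sigma+s}-W_\sigma\}_{s\ge0}$ is a
Wiener process independent of $\F_\sigma$.

\section{Distortion-rate function}\label{defs}

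\subsection{Encoding and decoding policies}
\begin{definition}[$(R,d,T)$ causal code \cite{GK}]\label{code}
A causal code has three parts.
\begin{itemize}
\item[(i)] The \emph{sampling} policy is a sequence of stopping times
$0=\tau_0\le\tau_1\le\cdots$, possibly infinite in value. Only the
$N\triangleq\#\{i\ge1\colon\tau_i\le T\}$ time stamps within the horizon are
used.
\item[(ii)] The \emph{compressing} policy produces at time $\tau_i$ an
$\F_{\tau_i}$-measurable binary codeword $U_i$ of length $\ell_i\ge1$.
\item[(iii)] The \emph{decoding} policy is the minimum MSE estimator
\begin{equation}\label{dec}
\hat W_t\triangleq\E[W_t\mid U^i,\tau^i,t<\tau_{i+1}],
\qquad t\in[\tau_i,\tau_{i+1}).
\end{equation}
\end{itemize}
It is an $(R,d,T)$ causal code if \eqref{rate} and \eqref{mse} hold.
\end{definition}

Written out, \eqref{dec} says that on the event $\{\tau_i\le t<\tau_{i+1}\}$
the estimate $\hat W_t$ equals
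\begin{equation}\label{plan}
C_{i,t}=\frac{\E[W_t1_{\{t<\tau_{i+1}\}}\mid U^i,\tau^i]}
{\PP[t<\tau_{i+1}\mid U^i,\tau^i]},
\end{equation}
which we set to $0$ if the denominator vanishes or $\tau_i>T$. Being a function
of $(U^i,\tau^i)$, the variable $C_{i,t}$ is $\F_{\tau_i}$-measurable. In
words, the decoder already knows at time $\tau_i$ what it will output at time
$t$ if it hears nothing more. The converse uses no other property of the
decoder.

In \cite{GK}, sampling policies are further required to satisfy
\begin{equation}\label{reg}
\E[\tau_{i+1}-\tau_i]<\infty,\quad\text{and $\tau_{i+1}$ has a conditional
density given $\tau_i$},\qquad i\ge0.
\end{equation}
Our converse does not use \eqref{reg}, and the optimal scheme satisfies it.
Hence the results hold whether or not \eqref{reg} is imposed.

\subsection{Operational distortion-rate function}
\begin{definition}[Operational distortion-rate function (ODRF) \cite{GK}]
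Let
\begin{equation}
D(R,T)\triangleq\inf\{d\colon\text{an $(R,d,T)$ causal code exists}\}.
\end{equation}
The ODRF is $D^{\mathrm{op}}(R)\triangleq\limsup_{T\to\infty}D(R,T)$.
\end{definition}
A coding scheme is \emph{optimal} if it meets \eqref{rate} and its MSE tends to
$D^{\mathrm{op}}(R)$ as $T\to\infty$.

\section{Main Results}\label{results}
The first theorem is \cite[Thm.~1]{GK}, with finite-horizon bounds added.

\begin{theorem}\label{main}
Let $R>0$. The sign-of-innovation (SOI) scheme samples at the times
\begin{equation}\label{thr}
\tau_{i+1}=\inf\bigl\{t\ge\tau_i\colon|W_t-W_{\tau_i}|\ge1/\sqrt R\bigr\},
\qquad i\ge0,
\end{equation}
and sends at time $\tau_i$, $i\ge1$, the single bit
\begin{equation}\label{soi}
U_i=\begin{cases}1&\text{if }W_{\tau_i}-W_{\tau_{i-1}}\ge0,\\
0&\text{otherwise.}\end{cases}
\end{equation}
Under this scheme the decoder \eqref{dec} reduces to $\hat W_t=W_{\tau_i}$ on
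$[\tau_i,\tau_{i+1})$. For every $T>0$ the scheme meets \eqref{rate}, and its
MSE $d_{\mathrm{SOI}}(R,T)$ satisfies
\begin{equation}\label{sandwich}
\frac{1}{6(R+1/T)}\le D(R,T)\le d_{\mathrm{SOI}}(R,T)\le\frac1{6R}.
\end{equation}
In particular, the SOI scheme is optimal, and
\begin{equation}\label{odrf}
D^{\mathrm{op}}(R)=\frac1{6R}.
\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{pfmain}.
\end{proof}

The lower bound comes from the next theorem, in which each message may reveal
the entire past of the source.

\begin{theorem}\label{conv}
Let $T>0$, and let $0=\tau_0\le\tau_1\le\cdots$ be stopping times such that
$N=\#\{i\ge1\colon\tau_i\le T\}$ has finite mean. Let $\{\hat W_t\}_{t=0}^T$ be
a measurable process. Suppose that for every $i\ge0$ and $t\in[0,T]$ there is
an $\F_{\tau_i}$-measurable real random variable $C_{i,t}$ with
$\hat W_t=C_{i,t}$ on $\{\tau_i\le t<\tau_{i+1}\}$. Then
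\begin{equation}\label{convineq}
\E\Bigl[\int_0^T(W_t-\hat W_t)^2\,dt\Bigr]\ge\frac{T^2}{6(1+\E[N])}.
\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{pfconv}.
\end{proof}

\section{Proofs of the Main Results}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}
\emph{Converse.} Since $\ell_i\ge1$, the constraint \eqref{rate} gives
$\E[N]\le RT$. By \eqref{plan}, Theorem~\ref{conv} applies, and dividing
\eqref{convineq} by $T$ gives the first inequality in \eqref{sandwich}.

\emph{Achievability.} Put $a=1/\sqrt R$. The sampling intervals in \eqref{thr}
are i.i.d.\ copies of the exit time of $W$ from $(-a,a)$, which has mean $a^2$
and a density. So \eqref{reg} holds and $N$ is finite almost surely. By path
continuity every innovation $W_{\tau_i}-W_{\tau_{i-1}}$ equals $\pm a$, so the
decoder knows $W_{\tau_i}=a\sum_{j=1}^i(2U_j-1)$. Changing the sign of
$\{W_{\tau_i+s}-W_{\tau_i}\}_{s\ge0}$ preserves its law given $\F_{\tau_i}$ and
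leaves $\tau_{i+1}$ unchanged. Hence \eqref{dec} equals $W_{\tau_i}$.

The error $X_t\triangleq W_t-\hat W_t$ therefore starts at $0$, stays in
$[-a,a]$, moves with $W$ between time stamps, and jumps from $\pm a$ to $0$ at
each of them. Applying It\^o's formula to $X_t^2$ and $X_t^4$ on each sampling
interval and summing, we get
\begin{subequations}
\begin{align}
X_T^2+a^2N&=T+2\int_0^TX_t\,dW_t,\label{two}\\
X_T^4+a^4N&=6\int_0^TX_t^2\,dt+4\int_0^TX_t^3\,dW_t.\label{four}
\end{align}
\end{subequations}
The stochastic integrals have mean zero because $X$ is bounded. Thus
\eqref{two} gives $\E[N]\le T/a^2=RT$, which is \eqref{rate}. Since
$X_T^4\le a^2X_T^2$, we also have
\begin{equation}
6\,\E\Bigl[\int_0^TX_t^2\,dt\Bigr]=\E[X_T^4+a^4N]
\le a^2\,\E[X_T^2+a^2N]=\frac TR.
\end{equation}
This proves the rest of \eqref{sandwich}. Letting $T\to\infty$ gives
\eqref{odrf} and the optimality of the scheme.\hfill$\square$

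\subsection{Proof of Theorem~\ref{conv}}\label{pfconv}
Fix $a>0$, and define
\begin{equation}\label{rho}
\rho(x)\triangleq\min_{k\in\mathbb Z}(x-2ka)^2-\frac{a^2}3,\qquad
u(s,x)\triangleq\E[\rho(x+W_s)].
\end{equation}
The function $\rho$ is bounded, even and $2a$-periodic, has mean zero over a
period, and satisfies
\begin{equation}\label{minor}
x^2\ge\frac{a^2}3+\rho(x),\qquad x\in\mathbb R.
\end{equation}

\begin{lemma}\label{lem}
For all $s\ge0$ and $x\in\mathbb R$,
\begin{equation}\label{ext}
u(s,0)\le u(s,x)\le u(s,a),\qquad u(s,0)\le0\le u(s,a).
\end{equation}
Moreover,
\begin{equation}\label{gap}
\int_0^\infty\bigl(u(s,a)-u(s,0)\bigr)\,ds=\frac{a^4}6.
\end{equation}
\end{lemma}
\begin{proof}
Appendix.
\end{proof}

Fix $i\ge0$ and $t\in[0,T]$, and write $C=C_{i,t}$. Then
\begin{subequations}\label{key}
\begin{align}
&\E[\rho(W_t-\hat W_t);\,\tau_i\le t<\tau_{i+1}]\nonumber\\
&\quad=\E[\rho(W_t-C);\,\tau_i\le t]
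-\E[\rho(W_t-C);\,\tau_{i+1}\le t]\label{keya}\\
&\quad=\E[u(t-\tau_i,W_{\tau_i}-C);\,\tau_i\le t]
-\E[u(t-\tau_{i+1},W_{\tau_{i+1}}-C);\,\tau_{i+1}\le t]\label{keyb}\\
&\quad\ge\E[u(t-\tau_i,0);\,\tau_i\le t]
-\E[u(t-\tau_{i+1},a);\,\tau_{i+1}\le t],\label{keyc}
\end{align}
\end{subequations}
where \eqref{keya} holds because $\{\tau_{i+1}\le t\}\subseteq\{\tau_i\le t\}$
and $\hat W_t=C$ on the difference of these events; \eqref{keyb} is the strong
Markov property at $\tau_i$ and at $\tau_{i+1}$, which applies because $C$ is
measurable with respect to $\F_{\tau_i}\subseteq\F_{\tau_{i+1}}$; and
\eqref{keyc} is by \eqref{ext}.

Integrating \eqref{key} over $t\in[0,T]$, we obtain
\begin{subequations}\label{one}
\begin{align}
&\int_0^T\E[\rho(W_t-\hat W_t);\,\tau_i\le t<\tau_{i+1}]\,dt\nonumber\\
&\quad\ge\PP[\tau_i\le T]\int_0^\infty u(s,0)\,ds
-\PP[\tau_{i+1}\le T]\int_0^\infty u(s,a)\,ds\label{onea}\\
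&\quad\ge-\frac{a^4}6\,\PP[\tau_i\le T],\label{oneb}
\end{align}
\end{subequations}
where in \eqref{onea} the upper limits $T-\tau_i$ and $T-\tau_{i+1}$ have been
raised to $\infty$, as the signs in \eqref{ext} permit; and \eqref{oneb} uses
$\PP[\tau_{i+1}\le T]\le\PP[\tau_i\le T]$ and \eqref{gap}.

Now sum \eqref{one} over $i\ge0$. Since $N<\infty$ almost surely, the intervals
$[\tau_i,\tau_{i+1})\cap[0,T]$ partition $[0,T]$, and since $\rho$ is bounded,
the sum passes inside the integral and the expectation. Also,
$\sum_{i\ge0}\PP[\tau_i\le T]=1+\E[N]$. With \eqref{minor}, this yields
\begin{equation}
\E\Bigl[\int_0^T(W_t-\hat W_t)^2\,dt\Bigr]
\ge\frac{a^2T}3-\frac{a^4}6\bigl(1+\E[N]\bigr).
\end{equation}
The choice $a^2=T/(1+\E[N])$ gives \eqref{convineq}.\hfill$\square$

\medskip
The periodic function is needed in \eqref{keyc}. That step requires an upper
bound on $u(s,\cdot)$, and none exists if $\rho(x)$ is replaced by $x^2$. The
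bound is nevertheless sharp in the limit, because the error of the SOI scheme
with threshold $a$ starts each interval at $0$, stays in $[-a,a]$, and ends at
$\pm a$. For that scheme both \eqref{minor} and \eqref{keyc} are equalities.

\section{Conclusion}
Measured on a circle of circumference $2a$, the squared error of a decoder that
hears nothing accumulates at the long-run rate $a^2/3$. By \eqref{one}, each
sampling interval saves at most $a^4/6$ against that rate in expectation,
counting the message, its timing and the silence together. Optimizing over $a$
gives the converse (Theorem~\ref{conv}), and two applications of It\^o's
formula show that the SOI scheme of \cite{GK} meets it as $T\to\infty$
(Theorem~\ref{main}).

\appendix[Proof of Lemma~\ref{lem}]
The function $\rho$ is Lipschitz. Its derivative is the $2a$-periodic sawtooth
with $\rho'(y)=2y$ on $(-a,a)$, which we set to $0$ at odd multiples of $a$.
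This sawtooth is odd about $0$ and also odd about $a$.

For $y\in(0,a)$, let $Y^y_s=y+W_s$, and let $\eta_y$ be the exit time of $Y^y$
from $(0,a)$, which is finite almost surely. On $\{\eta_y\le s\}$, the strong
Markov property shows that the law of $Y^y_s$ given $\F_{\eta_y}$ is symmetric
about $Y^y_{\eta_y}\in\{0,a\}$. This event therefore contributes nothing to
$\E[\rho'(Y^y_s)]$. By Fubini's theorem, for $x\in[0,a]$,
\begin{equation}\label{refl}
u(s,x)-u(s,0)=\int_0^x\E[\rho'(Y^y_s)]\,dy
=2\int_0^x\E[Y^y_s;\,s<\eta_y]\,dy.
\end{equation}
The last integrand is nonnegative, so $u(s,\cdot)$ is nondecreasing on $[0,a]$.
Like $\rho$, the function $u(s,\cdot)$ is even and $2a$-periodic with mean zero
over a period. So its minimum is at $0$ and is nonpositive, and its maximum is
at $a$ and is nonnegative. This is \eqref{ext}.

Both $Y^y_s$ and $(Y^y_s)^3-3\int_0^sY^y_r\,dr$ are martingales. Stop them at
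$\min(\eta_y,n)$ and let $n\to\infty$, using bounded and monotone convergence.
The first gives $\E[Y^y_{\eta_y}]=y$. Since
$(Y^y_{\eta_y})^3=a^2Y^y_{\eta_y}$, the second gives
\begin{equation}
3\,\E\Bigl[\int_0^{\eta_y}Y^y_s\,ds\Bigr]
=\E[(Y^y_{\eta_y})^3]-y^3=a^2y-y^3.
\end{equation}
Setting $x=a$ in \eqref{refl} and integrating over $s\ge0$ by Tonelli's
theorem, we conclude that
\begin{equation}
\int_0^\infty\bigl(u(s,a)-u(s,0)\bigr)\,ds
=\frac23\int_0^a(a^2y-y^3)\,dy=\frac{a^4}6,
\end{equation}
which is \eqref{gap}.\hfill$\square$

\end{document}
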